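# When does a neighbourhood graph find the exact geodesic medoid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn on an unknown compact $d$-dimensional manifold. Aaron and Bodart estimate its Fréchet expectation by the most central sample point for the shortest-path distance of a neighbourhood graph, and obtain the rate $(\ln n/n)^{1/(3d)}$. We ask whether this point is the medoid, that is, the point which the true geodesic distance would select. For their radius and a smooth model, this holds with probability tending to one when $d=2$ or $d=3$, and fails in general when $d\ge4$. More generally, we show that $n^{-(d+1)/(2d^2)}$ is the critical radius for $d\geq 3$. A data-driven radius recovers the medoid in every dimension $d\geq 2$, with the optimal rate $n^{-1/d}$ and an explicit limit law. No assumption is made on the cut locus.

*Keywords:* Geometric inference; Fréchet expectations; medoid; random geometric graph; first-passage percolation

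*Mathematics Subject Classification:* Primary 62G20; Secondary 60D05, 60K35, 62R30

## 1. Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an independent sample with density $f$ on an unknown compact manifold $M\subset\mathbb R^D$ of dimension $d\ge 2$, with geodesic distance $\rho$. The Fréchet expectation of order $k$ is the minimizer $x^*$ of $\mathbb E\,\rho(x,X_1)^k$. If $\rho$ were known, we could estimate $x^*$ by the medoid $\bar x_n$, the sample point minimizing $\sum_j\rho(X_i,X_j)^k$.

Aaron and Bodart [2] replace $\rho$ by the shortest-path distance of the graph joining the sample points at Euclidean distance at most $r_n$, as in [20]. For $r_n$ of order $(\ln n/n)^{2/(3d)}$, they bound the error of the resulting point $\hat x_n$ by a multiple of $(\ln n/n)^{1/(3d)}$. A ball of this radius contains more than $n^{2/3}$ observations. Since $\hat x_n$ and $\bar x_n$ are both observations, it is natural to ask whether they are the same one.

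Uniform bounds on graph distances, such as those of [2] and [5], do not settle this question. The best candidates have criteria differing by about $n^{-2/d}$. The graph distance has two sources of error, of orders $r_n^2$ and $(nr_n^d)^{-2/(d-1)}$, whose sum is always much larger. More accurate distances can be obtained by reconstructing $M$ (see [1] and [3]), but this gives no information on $\hat x_n$. Consistency of medoids for a known metric is proved in [4] and [9]. In [16], a graph-based algorithm that draws additional points adaptively reaches an objective gap $\mathcal O(1/t)$ with about $t^{4d+3}$ points. We know of no improvement on the rate of [2] for $\hat x_n$.

We show that the errors largely cancel between competing candidates. The mean error of the criterion is almost Lipschitz with a small constant (Theorem 2.1), and its random part is negligible (Theorem 2.2). Hence $\hat x_n=\bar x_n$ with probability tending to one for the admissible radii satisfying $r_n\gg n^{-(d+1)/(2d^2)}$ (Theorem 2.3). This condition cannot be weakened (Theorem 2.4). We deduce the exact rate of the estimator of [2] in every dimension $d\ge2$ (Corollary 2.1).

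Several tools are borrowed from first-passage percolation. Paths confined to thin strips appear in [11]. Measure-preserving deformations of a Poisson environment are used in [6] and [7]. The deduction of straightness of the shortest-path tree from concentration is due to Newman [17]; see also [10] and [13].

Section 2 contains the definitions and statements, and Section 3 the proofs.

## 2. General framework and main results

### 2.1. Estimating the Fréchet function

Throughout, $M\subset\mathbb R^D$ is a compact connected $\mathcal C^\infty$ submanifold without boundary, of dimension $d\ge2$. The density $f$ is positive and $\mathcal C^\infty$, and $k\ge1$ is an integer. This is more smoothness than is required in [2]. We keep the identifiability assumption of that paper:

(A) $\Phi(x)=\mathbb E\,\rho(x,X_1)^k$ has a unique minimizer $x^*$, is $\mathcal C^2$ near $x^*$, and has a positive definite Hessian $H$ at $x^*$.

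**Definition 2.1.** Let $\mathcal X\subset M$ be finite and $r>0$. A *path* from $x\in M$ to $y\in M$ is a sequence $x=z_0,\dots,z_N=y$ whose interior vertices lie in $\mathcal X$ and such that $\|z_{i+1}-z_i\|\le r$. Let $T(x,y)$ be the least Euclidean length of such a path, truncated at $1+\max\rho$. We set $e_k=T^k-\rho^k$ and $e=e_1$.

The truncation only keeps expectations finite, and is inactive with probability tending to one. For $\mathcal X=\mathcal X_n$, let

$$\hat\Phi(x)=\frac1n\sum_jT(x,X_j)^k,\qquad\bar\Phi(x)=\frac1n\sum_j\rho(x,X_j)^k,$$

and let $\hat x_n$ and $\bar x_n$ be minimizers of these functions over $\mathcal X_n$. Their difference is

$$Z(x)=\frac1n\sum_{y\in\mathcal X}e_k(x,y).$$

We denote by $B(x)$ the expectation of $Z(x)$ when $\mathcal X$ is a Poisson process of intensity $nf$.

**Definition 2.2.** A sequence $(r_n)$ is *admissible* if $n^{-2/(3d)-o(1)}\le r_n\le n^{-1/(2d-1)+o(1)}$. We then set

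$$\theta_n=(nr_n^d)^{-1/(d-1)},\qquad\delta_n=r_n+\theta_n,\qquad b_n=n^{-1/d}+\delta_n^2 .$$

This range runs from the radius of [2] to the radius at which $r_n$ and $\theta_n$ balance. We do not treat other radii.

**Theorem 2.1.** *There exists $C=C(M,f,k)$ such that, for admissible radii, large $n$, and all $x,x'\in M$,*

$$|B(x)-B(x')|\le C\delta_n^2\,(\rho(x,x')+\delta_n^2).$$

**Theorem 2.2.** *Assume (A) and let the radii be admissible. For every $K>0$, with probability $1-\mathcal O(n^{-K})$,*

$$|(Z-B)(x)-(Z-B)(x^*)|\le\frac{(\rho(x,x^*)+b_n)^2}{\ln n}\qquad\text{for all }x\in\mathcal X_n.$$

### 2.2. Recovering the medoid

In the next two theorems the radius may depend on the sample. We only require it to lie in $[r_n/C,Cr_n]$ with probability tending to one, for some constant $C$ and some admissible $(r_n)$.

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and let $U\in T_{x^*}M$ have density

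$$h\mapsto f(x^*)\exp\bigl(-f(x^*)\,\omega_d(\det H)^{-1/2}\langle h,Hh\rangle^{d/2}\bigr).$$

Let $\mathcal N$ be an independent centred Gaussian vector with the covariance of $\nabla_x\rho(x,X_1)^k$ at $x=x^*$.

**Theorem 2.3.** *Under (A), $\rho(\hat x_n,x^*)=\mathcal O_P(n^{-1/d}+\theta_n^2)$. If, moreover,*

$$r_n\,n^{(d+1)/(2d^2)}\to\infty,\tag{2.1}$$

*then $\mathbb P(\hat x_n=\bar x_n)\to1$, and $n^{1/d}\exp_{x^*}^{-1}(\hat x_n)$ converges in law to $U+H^{-1}\mathcal N$ if $d=2$, and to $U$ if $d\ge3$.*

Condition (2.1) means that $\theta_n^2=o(n^{-1/d})$, which is automatic when $d=2$. No sample point can converge faster than $n^{-1/d}$, the order of the distance from $x^*$ to $\mathcal X_n$.

**Theorem 2.4.** *For all $d\ge3$ and $k\ge1$, there is a smooth positive density on the unit sphere $S^d$ which satisfies (A) and has the following properties.*

*(i) If (2.1) fails, then $\mathbb P(\hat x_n=\bar x_n)$ does not tend to $1$.*

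*(ii) If $r_nn^{(d+1)/(2d^2)}\to0$, then $\mathbb P(\hat x_n=\bar x_n)\to0$, and $\mathbb P(\rho(\hat x_n,x^*)\ge c\theta_n^2)\to1$ for some $c>0$.*

Let $\Lambda_n=\max_i\min_{j\ne i}\|X_i-X_j\|$. The radius of [2] is $c\Lambda_n^{2/3}$.

**Corollary 2.1.** *Assume (A).*

*(i) With the radius $c\Lambda_n^{2/3}$ and $d\in\{2,3\}$, we have $\mathbb P(\hat x_n=\bar x_n)\to1$, and the limit law of Theorem 2.3 holds.*

*(ii) With the same radius and $d\ge4$,*

$$\rho(\hat x_n,x^*)=\mathcal O_P\bigl((n\ln^2n)^{-2/(3(d-1))}\bigr).$$

*For the density of Theorem 2.4 this rate is exact, and $\mathbb P(\hat x_n=\bar x_n)\to0$.*

*(iii) Let $\hat d$ be the integer nearest to $\ln n/\ln(1/\Lambda_n)$. With the radius $n^{-1/(2\hat d-1)}$, the conclusions of (i) hold for every $d\ge2$.*

**Remark 2.1.** For $d=3$ the exponent $2/(3d)$ is exactly critical. The radius of [2] satisfies (2.1) only through the logarithm in $\Lambda_n$.

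## 3. Proofs of the results

We drop the index $n$. The constants $c,C>0$ depend on $M$, $f$, and $k$, and may change from line to line. Passing to subsequences, we assume that $r=n^{-\alpha+o(1)}$ with $1/(2d-1)\le\alpha\le2/(3d)$. Then

$$\delta^2\le n^{-c}r,\qquad 1\le nr^d\delta^{d-1}\le n^{o(1)}.\tag{3.1}$$

We begin with geometry. Let $\iota$ be half the injectivity radius. For a unit tangent vector $u$, let $\gamma_u$ be the associated geodesic and $\tau(u)\ge2\iota$ its cut time. If minimizing geodesics from $x$ to $z$ and from $z$ to $y$ turn by an angle $\beta$ at $z$, Toponogov's hinge comparison gives

$$\rho(x,z)+\rho(z,y)-\rho(x,y)\ge c\beta^2\min(\rho(x,z),\rho(z,y)).\tag{3.2}$$

We also use the standard estimate

$$\|x-y\|\le\rho(x,y)\le(1+Cr^2)\|x-y\|\quad\text{if }\|x-y\|\le r.\tag{3.3}$$

**Proposition 3.1.** *Let $\gamma=\gamma_u$ start at $x$, and let $y=\gamma(\ell)$ with $q=\tau(u)-\ell>0$. Let $\sigma$ be a curve from $x$ to $y$ of length at most $\ell+\varepsilon$, with $\varepsilon\le1$. Let $W$ be the largest distance from a point of $\sigma$ to $\gamma([0,\ell])$.*

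*(i) We have $W^2\le C\varepsilon(\ell+\varepsilon)/q$.*

*(ii) If $\sigma$ contains a minimizing segment of length $l$, its unit tangent at a point $z$ of this segment is within $C\sqrt{\varepsilon/\min(l,q)}$ of $\dot\gamma(\ell-\rho(z,y))$.*

*(iii) With $J=|\det d\exp_x(\ell u)|$, we have $JW^2\le C(\varepsilon q^{-1/2}+\varepsilon^{3/2}q^{-3/2})$.*

*(iv) If $0<L\le\min(\ell,q,\iota)$, the initial vector $u'$ of a minimizing geodesic from $x$ to any point $y'$ satisfies $|u'-u|\le C\rho(y,y')/L^2$.*

*Proof.* Let $z\in\sigma$ and $p=\rho(z,y)\le\ell+\varepsilon$. Let $\beta$ be the angle at $y$ between $\gamma$ and a minimizing geodesic coming from $z$. Since $\rho(z,\gamma(\ell+q))\ge p+q-\varepsilon$, (3.2) gives

$$\beta^2\min(p,q)\le C\varepsilon,\qquad\text{hence}\qquad p\beta^2\le C\varepsilon/q.$$

The distance from $z$ to $\gamma([0,\ell])$ is at most $Cp\beta+\varepsilon$, which proves (i).

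For (ii), we may assume that $\varepsilon\le l/4$. Take for $z$ the midpoint of the segment, so that $p\ge l/4$. By (3.2), the segment makes an angle $\mathcal O(\sqrt{\varepsilon/l})$ with the geodesic from $z$ to $y$. The bound on $\beta$ and the Lipschitz continuity of the geodesic flow give (ii).

If $\ell<\iota$, then $q\geq\iota$ and (iii) follows from (i). Otherwise, (3.2) applied at $z$ shows that the geodesic from $y$ through $z$, run until time $\ell$, ends within $C\sqrt{\varepsilon/p}$ of $x$. The Jacobian of $\exp_y$ at $-\ell\dot\gamma(\ell)$ is also $J$, so the least singular value of the differential is at least $cJ$. Taylor's formula yields $J\beta\le C(\sqrt{\varepsilon/p}+\beta^2)$. Thus $JW\le C(\sqrt\varepsilon+\varepsilon/q)$, and we multiply by the bound on $W$ from (i).

For (iv), we may assume that $\eta=\rho(y,y')\le L/4$. The sum of the distances to $\gamma(\ell\pm L/2)$ is minimal at $y$, and has Hessian $\mathcal O(1/L)$ within $L/4$ of $y$. So the broken geodesic $x,y',\gamma(\ell+L/2)$ has excess length $\mathcal O(\eta^2/L)$. By (i), $\gamma_{u'}(L/2)$ is within $C\eta/L$ of $\gamma([0,\ell+L/2])$, and hence of $\gamma(L/2)$. □

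For an orthonormal frame $\xi$ with first vector $u$, define Fermi coordinates by

$$F_\xi(t,w)=\exp_{\gamma_u(t)}\Bigl(\sum_{i=1}^{d-1}w_iE_i(t)\Bigr),$$

where the $E_i$ are the parallel transports of the other vectors of $\xi$. This map is smooth in $(\xi,t,w)$. The pulled-back metric is $I+\mathcal O(|w|^2)$, and its derivative in $\xi$ is $\mathcal O(|w|^2)$.

There is a fixed $a_0>0$ such that $F_\xi$ is uniformly bi-Lipschitz on $[-a_0,\ell+a_0]\times\{|w|\le a_0\}$ whenever $\rho(\gamma_u(0),\gamma_u(\ell))\ge\ell-a_0$. This follows from the inverse function theorem for points with close values of $t$, and from the triangle inequality for the others. Two nearby points with coordinate difference $\Delta$ and coordinate midpoint $(t,w)$ are at Euclidean distance

$$|\Delta|\bigl(1+\mathcal O(|w|^2+|\Delta|^2)\bigr).\tag{3.4}$$

For a fixed base point, the next result is due to Itoh and Tanaka [14]. The dependence on the base point is studied in [12] and [19]. We include a short proof.

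**Proposition 3.2.** *The function $\tau$ is Lipschitz on the unit tangent bundle.*

*Proof.* Let $\xi,\xi'$ be frames at a small distance $s$, with first vectors $u,u'$. Put $\ell=\tau(u)-Ks$, with $K$ a large constant. Let $\sigma'$ be a minimizing geodesic from $\gamma_{u'}(0)$ to $\gamma_{u'}(\ell)$. Adding two links of length $\mathcal O(s)$ and using Proposition 3.1(i), we see that $\sigma'$ stays within $C/\sqrt K$ of $\gamma_u([0,\ell])$. It therefore lies in the chart $F_{\xi'}$.

Let $W$ be the maximum of $|w|$ along $\sigma'$. The curve $F_\xi F_{\xi'}^{-1}\sigma'$ has length at most $\ell(1+CsW^2)$, so Proposition 3.1(i) gives $W^2\le CW^2/K$. For large $K$ this forces $W=0$. Hence $\gamma_{u'}$ minimizes on $[0,\ell]$, that is, $\tau(u')\ge\tau(u)-Ks$. □

Until the end of Section 3.2, $\mathcal X$ is a Poisson process of intensity $nf$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(n^{-K})$ for every $K$, uniformly in the deterministic parameters. We write $A\prec A'$, or $A=\mathcal O_\prec(A')$, if $|A|\le n^\kappa A'$ w.o.p. for every $\kappa>0$. By Mecke's formula [15], estimates of this kind for finitely many fixed points hold simultaneously for all tuples of points of $\mathcal X$, these being removed from the process.

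We need a variant of the moment inequalities of [8]. Partition $M$ into sets $A_0,\dots,A_m$, and let $\mathcal X^{(j)}$ be $\mathcal X$ resampled independently in $A_j$. For a functional $G$, put

$$V=\sum_{z\in\mathcal X\cap A_0}\bigl(G(\mathcal X)-G(\mathcal X\setminus z)\bigr)^2+\sum_{j=1}^m\bigl(G(\mathcal X)-G(\mathcal X^{(j)})\bigr)^2 .$$

Suppose that $|G|\le C(1+\#\mathcal X)$, $m\le n^C$, and $v\ge n^{-C}$ is deterministic. Then

$$V\prec v\quad\Longrightarrow\quad G-\mathbb EG\prec\sqrt v.\tag{3.5}$$

Indeed, subtract a median from $G$. Each of $G_+^p$ and $G_-^p$ then has second moment at most twice its variance. We bound these variances by the Efron–Stein inequality over the sets $A_j$, using in $A_0$ the Poincaré inequality $\operatorname{Var}G'\le\mathbb E\sum_z(G'(\mathcal X)-G'(\mathcal X\setminus z))^2$ of [15]. This gives

$$\mathbb EG^{2p}\le4p^2\,\mathbb E\bigl[(|G|+\sqrt V)^{2p-2}V\bigr].$$

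By Hölder's inequality, $\|G\|_{2p}\le C_p\|\sqrt V\|_{2p}$, and (3.5) follows. Unless stated otherwise, we take $A_0=M$.

**Proposition 3.3.** *Let $\ell=\rho(x,y)$ and $\bar e(x,y)=\mathbb Ee(x,y)$.*

*(i) For all $p\geq1$, $\|e(x,y)\|_p\le C_p\delta^2\ell$ for large $n$, where $C_p$ depends on $f$ only through $\min f$. In particular, $e(x,y)\prec\delta^2\ell$.*

*(ii) An interior vertex of a path can be bypassed at an extra length $\mathcal O_\prec(r\delta^2)$. For fixed $z\in M$, $T(x,y)\le T(x,z)+T(z,y)+\mathcal O_\prec(r\delta^2)$.*

*(iii) We have $e(x,y)-\bar e(x,y)\prec\delta^2\sqrt{r\ell}$.*

*Proof.* By (3.3), $e\ge-Cr^2\ell$, and (i) and (iii) are clear if $\|x-y\|\le r$. Otherwise, use Fermi coordinates along a minimizing geodesic, and cut $[0,\ell]$ into $N$ intervals of equal length $l\in[r/8,r/4]$. For $0<j<N$, let $h_j$ be the least value of $|w|$ among the points of $\mathcal X$ with $|t-jl|\le l/3$. Since $nr(r\theta)^{d-1}=1$,

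$$\mathbb P(h_j>vr\theta)\le\exp(-cv^{d-1})\qquad\text{for }v\theta\le1/8.$$

W.o.p. all the $h_j$ are at most $r/8$. The corresponding points then form a path of length at most $(1+Cr^2)(\ell+C\sum_jh_j^2/r)$. Minkowski's inequality gives (i).

For (ii), apply (i) to the two neighbours of the vertex to be bypassed, and use (3.3).

In a shortest path with the fewest edges, two consecutive edges have total length greater than $r$. Only $\mathcal O_\prec(\ell/r)$ points can therefore affect $T(x,y)$ when removed. By (ii), $V\prec(\ell/r)(r\delta^2)^2$, and (3.5) gives (iii). □

### 3.1. Proof of Theorem 2.1

We transport the process from one geodesic to a nearby one. A slight contraction along the geodesic prevents edges from becoming longer than $r$, and a transversal dilation restores the measure.

**Proposition 3.4.** *Let $\xi,\xi'$ be frames at distance at most $s$, with $s$ small, and let $\lambda\in[1-s,1]$. Suppose that their geodesics $\gamma$ and $\gamma'$ minimize on $[0,\ell]$ and $[0,\lambda\ell]$, respectively. On a neighbourhood of $\gamma([0,\ell])$ of fixed width, there is an embedding $\Psi$ which preserves the measure $f\,d\mathrm{vol}$ and satisfies $\Psi(\gamma(t))=\gamma'(\lambda t)$.*

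*Moreover, let $z,z'$ in this neighbourhood satisfy $\|z-z'\|\le r$. Denote their coordinate difference by $\Delta=(\Delta_0,\Delta_\perp)$ and their coordinate midpoint by $(t,w)$, and put $a=|\Delta_\perp|/|\Delta|$. Then*

$$\frac{\|\Psi z-\Psi z'\|}\lambda-\|z-z'\|=|\Delta|\Bigl[(\nu(t)-1)a^2+\mathcal O(s)\bigl(sa^2+a|w|+|w|^2+r^2\bigr)\Bigr],\tag{3.6}$$

*where $\nu(t)^{d-1}=f(\gamma(t))/(\lambda^df(\gamma'(\lambda t)))$.*

*Proof.* Let $p_\xi$ be the density of the measure in the chart $F_\xi$. Define $\mu=\mu(t,w)$ by

$$\lambda\mu^{d-1}\int_0^1p_{\xi'}(\lambda t,v\mu w)\,v^{d-2}\,dv=\int_0^1p_\xi(t,vw)\,v^{d-2}\,dv .$$

By the implicit function theorem, $\mu$ is smooth in $(\xi,\xi',\lambda,t,w)$, and it equals $1$ when $(\xi',\lambda)=(\xi,1)$. Set $\Psi(F_\xi(t,w))=F_{\xi'}(\lambda t,\mu w)$. Polar coordinates in $w$ show that $\Psi$ preserves the measure. Also, $\mu(t,0)=\lambda\nu(t)$.

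Write $\Delta=l\,(v_0,v_\perp)$ with $(v_0,v_\perp)$ a unit vector, and consider

$$\mathcal R=\frac{\|\Psi z-\Psi z'\|}{\lambda|l|}-\sqrt{v_0^2+\nu(t)^2|v_\perp|^2}.$$

This function is smooth in all the variables, including at $l=0$, and even in $l$. In coordinates, the differential of $\Psi$ sends $(v_0,v_\perp)$ to $(\lambda v_0,\lambda\nu v_\perp+\mathcal O(|w|))$. Hence $\mathcal R=\mathcal O(a|w|+|w|^2+l^2)$.

This bound is equivalent to the vanishing of $\mathcal R$ and $\partial_l\mathcal R$ on $\{w=0,l=0\}$, together with that of $\partial_w\mathcal R$ on $\{w=0,l=0,v_\perp=0\}$. These conditions are inherited by the derivatives of $\mathcal R$ in $(\xi',\lambda)$. Subtracting the value at $(\xi,1)$ gives (3.6). □

Take the image under $\Psi$ of the points of $\mathcal X$ in its domain, and complete it by an independent Poisson process outside its range. This gives a process $\mathcal X'$ with the law of $\mathcal X$. We mark with a prime the quantities computed from $\mathcal X'$.

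Let $\lambda=1-s$, $x=\gamma(0)$, $y=\gamma(\ell)$, $x'=\Psi x$, and $y'=\Psi y$. Join the vertices of a shortest path from $x$ to $y$ by geodesic segments. By (3.3), the resulting curve has length at most $\ell+\varepsilon$, where

$$\varepsilon=2|e(x,y)|+Cr^2\ell,\qquad\|\varepsilon\|_p\le C_p\delta^2\ell .$$

Let $W$ and $q$ be as in Proposition 3.1, and let $\Omega=\{\varepsilon\le c_0\min(q,r)\}$, with $c_0$ a small constant. On $\Omega$ the path lies in the domain of $\Psi$, and (3.4) bounds its *energy*:

$$\sum_{\text{edges}}|\Delta|a^2\le2\sum_{\text{edges}}(|\Delta|-\Delta_0)\le C(\varepsilon+\ell W^2).\tag{3.7}$$

By Proposition 3.1(i) and (ii), an edge longer than $r/2$ has $a+|w|\le C(\sqrt{c_0}+r)$. The right-hand side of (3.6) is then at most $s\|z-z'\|$, so $\Psi$ shortens this edge. The other edges remain shorter than $r$. The image is therefore a path. Summing (3.6) gives $T'(x',y')\le\lambda T(x,y)+Cs(\varepsilon+\ell W^2)$. As $\rho(x',y')=\lambda\ell$, we obtain

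$$e'_j(x',y')\le e_j(x,y)+Cs(\varepsilon+\ell W^2)\quad\text{on }\Omega,\qquad j\in\{1,k\}.\tag{3.8}$$

We now prove the theorem. Since $|B|\le C\delta^2$, we may assume that $\rho(x,x')$ is small. Identify the tangent spaces at $x$ and $x'$ by parallel transport, $u\mapsto u'$. Let $s=K\rho(x,x')$ and $\lambda=1-s$. For a large constant $K$, Proposition 3.2 gives

$$\lambda\tau(u)\le\tau(u')\le\lambda\tau(u)+Cs.$$

By Mecke's formula,

$$B(x)=\int_{S^{d-1}}\int_0^{\tau(u)}\mathbb Ee_k(x,\gamma_u(\ell))\,f(\gamma_u(\ell))\,J\,\ell^{d-1}\,d\ell\,du.$$

The weight $fJ\ell^{d-1}$ is Lipschitz in $(x,u,\ell)$, and $\mathbb E|e_k|\le C\delta^2$. Hence, up to $\mathcal O(s\delta^2)$, $B(x')$ is the same integral with $\mathbb Ee_k(x',\gamma_{u'}(\lambda\ell))$ in place of $\mathbb Ee_k(x,\gamma_u(\ell))$.

The region $q\le\delta^2$ contributes $\mathcal O(\delta^4)$ to both integrals. For $q>\delta^2$, (3.1) and Markov's inequality give $\mathbb P(\Omega^c)\le C(\delta^2/q)^4$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most

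$$C\delta^2\int_{\delta^2}^\infty(\delta^2/q)^2\,dq=C\delta^4.$$

By (3.8) and Proposition 3.1(iii), the contribution of $\Omega$ to $B(x')-B(x)$ is at most

$$Cs\int_{\delta^2}^{C}\bigl(\delta^2q^{-1/2}+\delta^3q^{-3/2}\bigr)\,dq\le Cs\delta^2 .$$

Exchanging $x$ and $x'$ completes the proof. □

### 3.2. Proof of Theorem 2.2

*Step 1: shortest paths are nearly straight.* We first show that

$$\bar e(x,y')-\bar e(x,y)\prec\delta^2(\rho(y,y')+r)\qquad\text{if }\rho(x,y),\rho(x,y')\le\iota.\tag{3.9}$$

Put $\ell=\rho(x,y)$ and $\eta=\rho(y,y')$. If $\eta\ge c\ell$, Proposition 3.3(i) suffices. Otherwise, apply (3.8) with $s=C\eta/\ell$ to the geodesics from $x$ to $y$ and to $y'$. Here $q\ge\iota$, so $W^2\le C\varepsilon$ and $\Omega$ holds w.o.p. We get $\bar e(x,y'')\le\bar e(x,y)+C\delta^2(\eta+r)$, for a point $y''$ of the segment from $x$ to $y'$ with $\rho(y'',y')\le C\eta$. Proposition 3.3(i) and (ii), and symmetry, now give (3.9).

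Let $z$ be a vertex of a shortest path from $x$ to $y$, with $T(x,y)\le\iota/2$. By Proposition 3.1(i), the segment from $x$ to $y$ contains a point $z_0$ with $\rho(z,z_0)\prec\delta\ell$. Proposition 3.3(ii) at $z_0$ and (3.9) give

$$\bar e(x,y)\le\bar e(x,z)+\bar e(z,y)+\mathcal O_\prec(\delta^3\ell+r\delta^2).$$

Since $T(x,y)=T(x,z)+T(z,y)$, Proposition 3.3(iii) and (3.1) imply that

$$\rho(x,z)+\rho(z,y)-\rho(x,y)=e(x,y)-e(x,z)-e(z,y)\prec\delta^2\sqrt{r(\ell+r)}.\tag{3.10}$$

*Step 2: each vertex has few descendants.* Fix $x$ and a tree of shortest paths from $x$ to the points of $\mathcal X$, each having the fewest possible edges. Let $nm(z)$ be the number of descendants of $z$, including $z$. Put $h=\rho(x,z)$ and

$$\chi(h)=\delta\max\{(r/h)^{1/2},(r/h)^{1/4}\}.$$

We claim that there is a geodesic $\gamma^z$, with $\gamma^z(h)=z$, such that every descendant $y$ of $z$ satisfies

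$$\rho\bigl(y,\gamma^z(\rho(x,y))\bigr)\prec\chi(h).\tag{3.11}$$

Let $\ell_0=\iota/8$ and $z_1=z$. If $h\le\ell_0$, let $z_0=x$. Otherwise, let $z_0$ be the last ancestor of $z$ with $T(z_0,z)\ge\ell_0/2$. We take for $\gamma^z$ the extension of the segment from $z_0$ to $z$.

For $i\ge1$, let $h_i=\min(2^i(h+r),\ell_0)$. Let $z_{i+1}$ be the first vertex after $z_i$ on the path to $y$ with $T(z_i,z_{i+1})\ge h_i$, or $y$ if there is none. The point $y$ is reached in $\mathcal O(\ln n)$ steps. Put $l_i=\rho(z_i,z_{i+1})$. By (3.2) and (3.10), the broken geodesic through the $z_i$ has turning angles

$$\beta_i^2\prec\delta^2\sqrt{rh_i}\,(l_{i-1}^{-1}+l_i^{-1}).$$

Straighten its corners one at a time, starting from the last. Each operation moves the endpoint by at most $C\beta_i$ times the remaining length. Now $l_0\asymp h$, and $l_i\asymp h_i$ for $i\geq1$, except that the last piece may be shorter. In that case the factor $l_i^{-1/2}$ is absorbed by the remaining length $l_i$. So every displacement is $\mathcal O_\prec(\chi(h))$. Finally, $h+\sum_{i\ge1}l_i=\rho(x,y)+\mathcal O_\prec(\delta^2)$, which proves (3.11).

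The descendants thus lie in a tube determined by $(z_0,z)$. Poisson tail bounds give

$$m(z)\prec\chi(h)^{d-1}.\tag{3.12}$$

A path of the tree has $\mathcal O(1)$ vertices in each shell $Nr\le h<(N+1)r$. We bound one factor $m(z)$ by (3.12) and write the other as an average over paths. For $L\geq r$, this gives

$$\sum_{z:\,r\le h\le L}m(z)^2\prec\delta^{d-1}\sum_{1\le N\le L/r}N^{-(d-1)/4}.$$

A dyadic shell of radius $h\in[r\delta,r]$ contributes $\mathcal O_\prec((1+nh^d)(\delta^2r/h)^{d-1})$, which is $\mathcal O_\prec(\delta^{d-1})$ by (3.1).

There are $\mathcal O_\prec(1)$ points with $h\le r\delta$. A child $z'$ of such a point satisfies $r<\|z'-x\|\le r+r\delta$. This annulus holds $\mathcal O_\prec(1+nr^d\delta)$ points, each with $m(z')\prec\delta^{d-1}$. Hence $m(z)\prec\delta$ when $h\le r\delta$. Altogether,

$$\sum_{z:\,h\le L}m(z)^2\prec\delta^2+\delta^{d-1}\sum_{1\le N\le L/r}N^{-(d-1)/4}.\tag{3.13}$$

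*Step 3: the noncritical cases.* By Proposition 3.3, removing $z$ changes $Z(x)$ by $\mathcal O_\prec(r\delta^2m(z)+\delta^2/n)$. Since $1/n\le r^2\delta^{d-1}$, we may apply (3.5) to $Z(x)$ with

$$v=r^2\delta^4\Bigl(\delta^2+\delta^{d-1}\sum_{1\le N\le C/r}N^{-(d-1)/4}\Bigr).$$

We compare $v$ with $b^4\ge n^{-4/d}$.

- If $d=2$, then $\alpha=1/3$ and $v=n^{-25/12+o(1)}$.
- If $d=3$, then $v\le Cr^{3/2}\delta^6=n^{-3+15\alpha/2+o(1)}$.
- If $d\ge4$, then $v\le Cr\delta^7\le Crn^{1/(2d)}b^4$.

Thus $v\le n^{-c}b^4$ for some $c>0$, unless $d=3$ and $\alpha=2/9$. Outside this case, Mecke's formula gives the theorem for $\mathcal X$. Conditioning on $\#\mathcal X=n$, an event of probability at least $cn^{-1/2}$, gives it for $\mathcal X_n$.

*Step 4: the case $d=3$, $\alpha=2/9$.* Up to factors $n^{o(1)}$, we now have $\delta=n^{-1/6}$, $b=\delta^2$, and $v=b^4$. Put $L=n^{-\kappa_0}$, with $\kappa_0>0$ small, and write $A\prec_LA'$ if $A\prec L^{-C}A'$ for an absolute constant $C$. Step 3 still suffices when $s=\rho(x,x^*)\ge b/L$. We therefore fix $x$ with $s\le b/L$.

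For $y$ outside the cut locus of $x^*$, let $u_y$ be its direction from $x^*$. Set

$$Y=\{y:\ L\le\rho(x^*,y)\le\tau(u_y)-L\}.$$

The complement of $Y$ has volume $\mathcal O(L)$. Restricting the average over paths in Step 2 to targets outside $Y$ multiplies the bound for $h\ge r$ by $L$. The corresponding parts of $Z(x)$ and $Z(x^*)$ therefore have $V\prec Lb^4$. It remains to study

$$G=\frac1n\sum_{y\in\mathcal X\cap Y}\bigl(e_k(x,y)-e_k(x^*,y)\bigr).$$

Let $A_0$ be the geodesic ball of centre $x^*$ and radius $L$, and let $\chi=\delta r^{1/4}$. We prove two facts for $y\in\mathcal X\cap Y$:

(a) every vertex $z'\notin A_0$ of the tree path from $x$ or $x^*$ to $y$ satisfies $|u_{z'}-u_y|\prec_L\chi$;

(b) $e_k(x,y)-e_k(x^*,y)\prec_L\delta^3$.

Let $\{x_1,x_2\}=\{x,x^*\}$. On the path from $x_1$ to $y$, choose a vertex $z$ with $\rho(x_1,z)\in[L/3,L/2]$. The earlier vertices lie in $A_0$. Prefixed by the segment from $x^*$ to $x_1$, the path has excess length $\prec_L\delta^2$. Proposition 3.1(i) therefore gives $|u_z-u_y|\prec_L\delta$.

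By Proposition 3.2, every later vertex $z'$ has $\tau(u_z)\ge\rho(x^*,z')+L/2$. By (3.11), and since $s\le\chi$, its distance to $\gamma_{u_z}(\rho(x^*,z'))$ is $\prec_L\chi$. If $z'\notin A_0$, Proposition 3.1(iv) gives $|u_{z'}-u_z|\prec_L\chi$. This applies also to $z'=y$, and (a) follows.

Next choose a vertex $\bar z$ of the same path with $\rho(x_1,\bar z)\in[\delta,2\delta]$. Applying (3.11) to its descendant $z$, and using $s/\delta\prec_L\delta$, we get $|u_{\bar z}-u_y|\prec_L\delta$. Routing from $x_2$ through $\bar z$ gives

$$e(x_2,y)-e(x_1,y)\le[\rho(x_2,\bar z)-\rho(x_1,\bar z)]-[\rho(x_2,y)-\rho(x_1,y)]+\mathcal O_\prec(\delta^3).$$

Write $x=\exp_{x^*}\zeta$. Then

$$\begin{aligned}\rho(x,\bar z)-\rho(x^*,\bar z)&=-\langle u_{\bar z},\zeta\rangle+\mathcal O(s^2/\delta),\\ \rho(x,y)-\rho(x^*,y)&=-\langle u_y,\zeta\rangle+\mathcal O(s\sqrt{s/L}).\end{aligned}$$

The second line follows from the first variation formula: by Proposition 3.1(ii), a minimizing geodesic to $y$ from a point of the segment $[x^*,x]$ starts within $C\sqrt{s/L}$ of $u_y$. Exchanging $x_1$ and $x_2$ proves (b) for $k=1$. The general case follows from $e_k=k\rho^{k-1}e+\mathcal O(e^2)$.

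Partition the unit sphere at $x^*$ into $\mathcal O(\chi^{-2})$ sets $U_j$ of diameter at most $\chi$. Put $A_j=\{y\notin A_0:u_y\in U_j\}$. Together with $A_0$, these sets partition $M$ up to a null set.

Apply (a) to both $\mathcal X$ and $\mathcal X^{(j)}$. A term of $G$ can change only if the distance from $u_y$ to $U_j$ is $\prec_L\chi$, since otherwise the shortest paths of both configurations avoid $A_j$. The number of such terms is $\prec_Ln\chi^2$. By (b),

$$\sum_j\bigl(G(\mathcal X)-G(\mathcal X^{(j)})\bigr)^2\prec_L\chi^{-2}(\chi^2\delta^3)^2=r^{1/2}\delta^8.$$

By (3.13), the points of $A_0$ contribute $\mathcal O_\prec(L^{1/2}b^4)$ to $V$. For small $\kappa_0$, (3.5) thus yields

$$(Z-B)(x)-(Z-B)(x^*)\prec n^{-c}b^2 .$$

Finally, $\max_zm(z)\prec\delta$ when $d=3$. Removing one point therefore changes $Z(x^*)$ by only $\mathcal O_\prec(r\delta^3)=\mathcal O_\prec(n^{-1/18}b^2)$. We can now pass to $x\in\mathcal X$, and then to $\mathcal X_n$, as in Step 3. □

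### 3.3. Proof of Theorem 2.3

We first dispose of random radii. Theorems 2.1 and 2.2 hold along every admissible sequence, hence uniformly for deterministic radii comparable to $r_n$. By a union bound, they hold simultaneously on a grid of such radii with mesh $n^{-10}$. The probability that some cell of the grid contains two interpoint distances is $\mathcal O(n^{4-10})$. With probability tending to one, the graph in use is therefore the graph of a grid radius, and we use the functions $Z$ and $B$ of that radius.

Let $D(x)=(\bar\Phi-\Phi)(x)-(\bar\Phi-\Phi)(x^*)$. The functions $\rho(\cdot,y)^k$ are uniformly Lipschitz, so the bracketing maximal inequality [21, Example 19.7 and Corollary 19.35] gives

$$\mathbb E\sup_{\rho(x,x^*)\le a}|D(x)|\le Can^{-1/2}.\tag{3.14}$$

Put $S(x)=\rho(x,x^*)+b$. Summing (3.14) over $a=2^jb$, and using $n^{-1/2}\le b$, we get $\sup_x|D(x)|/S(x)^{3/2}=\mathcal O_P(b^{1/2})$.

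Compare $\hat x_n$ with the sample point nearest to $x^*$, which is at distance $\mathcal O_P(n^{-1/d})$. With $S=S(\hat x_n)$, assumption (A) and Theorems 2.1 and 2.2 give

$$c\,\rho(\hat x_n,x^*)^2\le\mathcal O_P(b^2)+\mathcal O_P(b^{1/2})S^{3/2}+CbS+S^2/\ln n.$$

Hence $S=\mathcal O_P(b)$. Since $r^2=o(n^{-1/d})$, this is the stated rate. The same argument without $Z$ gives $\rho(\bar x_n,x^*)=\mathcal O_P(n^{-1/d})$.

Assume (2.1), so that $\delta^2=o(n^{-1/d})$, and write $x_h=\exp_{x^*}(n^{-1/d}h)$. For almost every $y$, the Lipschitz function $\rho(\cdot,y)^k$ is differentiable at $x^*$. Under these conditions, [21, Lemma 19.31] states that the empirical process is asymptotically linear in $h$. Thus, uniformly for bounded $h$,

$$n^{2/d}\bigl(\bar\Phi(x_h)-\bar\Phi(x^*)\bigr)=\tfrac12\langle h,Hh\rangle-n^{1/d-1/2}\langle\mathcal N_n,h\rangle+o_P(1),$$

where $\mathcal N_n=-n^{-1/2}\sum_j\nabla_x\rho(x^*,X_j)^k$ converges in law to $\mathcal N$. By Theorems 2.1 and 2.2, the same expansion holds for $\hat\Phi$ at the sample points.

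In the coordinate $h$, the sample converges to a homogeneous Poisson process of intensity $f(x^*)$. The limit is independent of $\mathcal N$, because the points with bounded $h$ contribute $o_P(1)$ to $\mathcal N_n$. Almost surely, the limiting quadratic function has a unique minimizer over this process, with a positive gap to the next value. Both rescaled minimizers being tight, we conclude that $\mathbb P(\hat x_n=\bar x_n)\to1$.

Their limit is the Poisson point nearest, in the norm defined by $H$, to $H^{-1}\mathcal N$ if $d=2$ and to $0$ if $d\ge3$. Stationarity and the void probabilities give the stated law. □

### 3.4. Proof of Theorem 2.4

Let $M=S^d$, with north pole $o$, and suppose that $\max f\le6\min f$. In Steps 1 to 3, $c$ and $C$ depend only on $d$ and $k$, while $\mathcal O(\cdot)$ and $o(\cdot)$ may depend on $f$. Along a subsequence, we may assume that $\theta^2n^{1/d}$ has a limit in $(0,\infty]$. Then $r=o(\theta)$ and $b\asymp\theta^2$.

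Let $x,x'\to o$ with $s=\rho(x,x')\asymp\theta^2$, and suppose that the direction from $x$ to $x'$ tends to $\omega$. Let $g$ be the derivative of $\ln f$ along the rotation field $z\mapsto\langle z,o\rangle\omega-\langle z,\omega\rangle o$. We shall prove that

$$B(x')-B(x)\le-s\theta^2(I(\omega)-o(1)),\tag{3.15}$$

where

$$I(\omega)=c\int_{\rho(o,z)\le1}\frac{g_+(z)\,dz}{\rho(o,z)^{d-1}}-C\int_M\frac{g_-(z)\,dz}{\rho(o,z)^{d-1}}-C\int_M|g(z)|\,dz.$$

*Step 1: the energy of a shortest path.* Consider the Poisson tree path from $x$ to $y=\gamma_u(\ell)$, with $\sin\ell\ge\delta$. Proposition 3.1(i) gives $W^2\prec\delta$. We also have

$$W\prec\delta r^{1/8}/\sin\ell.\tag{3.16}$$

For $\ell\le2\sqrt r$, this again follows from Proposition 3.1(i). Otherwise, take a vertex $z$ at distance about $\sqrt r$ from $x$. The whole path lies within $\mathcal O_\prec(\delta r^{1/8})$ of the great circle $\gamma^z$, by (3.11) after $z$ and by Proposition 3.1(i) before $z$. Applied at $y$, (3.11) bounds the angle between $\gamma^z$ and $\gamma_u$, which gives (3.16).

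Now let $\sin\ell$ be bounded below, and let $\mathcal I\subset[0,\ell]$ be an interval whose length is bounded below. Let $\mathcal E(\mathcal I)$ be the sum of $|\Delta|a^2$ over the edges whose midpoint has its coordinate $t$, projected on $[0,\ell]$, in $\mathcal I$. We claim that

$$c\theta^2|\mathcal I|\le\mathcal E(\mathcal I)\le C\theta^2|\mathcal I|\quad\text{w.o.p.}\tag{3.17}$$

By (3.7), $\sum(|\Delta|-\Delta_0)\prec\delta^2$, so $t$ increases along the path up to errors $o(r)$. The edges in question thus belong to a subpath whose endpoints $z,z'$ have their coordinate $t$ within $\mathcal O(r)$ of the ends of $\mathcal I$. As in (3.7),

$$\mathcal E(\mathcal I)\le2e(z,z')+\mathcal O(W^2+r^2).$$

Proposition 3.3(i) and (iii), with (3.16), give the upper bound.

For the lower bound, let $N=\lfloor|\mathcal I|/(8r)\rfloor$. For $1\le j\le N+1$, let $(t_j,w_j)$ be the first vertex with $t\ge\inf\mathcal I+4jr$. These vertices lie in disjoint slabs of width $2r$. By the Cauchy–Schwarz inequality,

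$$\mathcal E(\mathcal I)\ge cr\theta^2Q,\qquad Q=\sum_{j=1}^N\frac{|w_{j+1}-w_j|^2}{(r\theta)^2}.$$

Sum $\exp(-KQ)$ over all choices of one point of $\mathcal X$ in each slab. By Mecke's formula and the identity $nr(r\theta)^{d-1}=1$, the expectation of this sum is at most $n(CK^{-(d-1)/2})^N$. For a large constant $K$, this is at most $n\exp(-2N)$. Hence, w.o.p., every choice has $Q\ge N/K$. This proves (3.17).

*Step 2: proof of (3.15).* Let $R$ be the rotation in the plane of $x$ and $x'$ with $Rx=x'$, and let $\lambda=1-s/\ln n$. Changing variables as in Section 3.1, we obtain

$$\begin{aligned}B(x')-B(x)\le{}&\iint\bigl[\mathbb Ee_k(x',R\gamma_u(\lambda\ell))-\mathbb Ee_k(x,\gamma_u(\ell))\bigr]f(\gamma_u(\ell))\sin^{d-1}\ell\,d\ell\,du\\&+s\theta^2\Bigl(C\int_M|g|+o(1)\Bigr).\end{aligned}$$

The region $\sin\ell<\delta$ contributes $\mathcal O(\delta^{d+2})=o(s\theta^2)$. Elsewhere we apply Proposition 3.4 with $\xi'=R\xi$. By Proposition 3.1, w.o.p. the edges longer than $r/2$ have $a+|w|\le n^{-c}$. The present value of $\lambda$ therefore still shortens them, and the image is a path. Moreover,

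$$\nu(t)-1=-\frac{s\,g(\gamma_u(t))}{d-1}+o(s).$$

By (3.6) and (3.7), w.o.p. the change in $e_k$ is at most

$$-\frac{ks\ell^{k-1}}{d-1}\sum_{\text{edges}}g(\gamma_u(t))|\Delta|a^2+o(s)\,\varepsilon+\mathcal O(s)\bigl(W\sqrt\varepsilon+W^2+r^2\bigr).$$

By (3.16) and $d\ge3$, the last two terms contribute $o(s\theta^2)$ to the integral.

When $\sin\ell$ is bounded below, (3.17) and Riemann sums show that the expectation of the sum over edges is at least

$$\theta^2\Bigl(\int_0^\ell(cg_+-Cg_-)(\gamma_u(t))\,dt-o(1)\Bigr).$$

For fixed $\eta>0$, the region $\delta\le\sin\ell\le\eta$ contributes $\mathcal O(\eta s\theta^2)$, by (3.7) and (3.16). We let $\eta\to0$ and exchange the integrals in $t$ and $\ell$. A point at distance $t$ from $x$ receives a weight comparable to

$$(\sin t)^{1-d}\int_t^\pi\ell^{k-1}\sin^{d-1}\ell\,d\ell.$$

This weight is at most $Ct^{1-d}$, and at least $ct^{1-d}$ for $t\le1$. This proves (3.15).

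*Step 3: the density.* Identify $T_oM$ with $\mathbb R^d$, with first basis vector $\omega_1$. Let $G(z)=G_1(z_1)G_2(z_2,\dots,z_d)$ be smooth with values in $[0,1]$. Here $G_2$ is a fixed bump with $G_2(0)=1$. The function $G_1$ rises from $0$ to $1$ on $[-1,1]$ in a fixed way, equals $1$ on $[1,A]$, and decreases to $0$ on $[A,A+1]$. Put $\phi(z)=G(\exp_o^{-1}(z)/\beta)$ and

$$f(z)\propto1+\eta\langle o,z\rangle+\phi(z)+\langle v,z\rangle,\qquad v\in T_oM.$$

Consider the operator $P\phi(x)=\int\rho(x,y)^k\phi(y)\,dy$. It commutes with rotations, sends constants to constants, and multiplies linear functions by a negative constant. Putting one derivative on the Lipschitz kernel and one on $\phi$, we get

$$\|P\phi\|_{\mathcal C^2}\le C\|\phi\|_{W^{1,1}}=\mathcal O(\beta^{d-1}).$$

We can thus choose $v=\mathcal O(\beta^{d-1})$ such that $\nabla\Phi(o)=0$. For fixed $A$ and $\eta\in(0,1/4]$, as $\beta\to0$, $\Phi$ converges in $\mathcal C^2$ to a strictly decreasing affine function of $\langle o,x\rangle$. For small $\beta$, (A) therefore holds with $x^*=o$, and $\max f\le6\min f$.

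Rescaling by $\beta$ in the integrals gives

$$\liminf_{\beta\to0}I(\omega_1)\ge c-CA^{1-d}-C\eta.$$

We choose $A$ large, then $\eta$ small, then $\beta$ small. Then $I$ is bounded below by a positive constant on a neighbourhood $\mathcal V$ of $\omega_1$.

*Step 4: conclusion.* Fix $K$. Let $x,x'$ be sample points within $K\theta^2$ of $o$, with $\rho(x,x')\ge\theta^2/K$ and with direction from $x$ to $x'$ in $\mathcal V$. Random radii are handled as in Section 3.3. By (3.14), (3.15), and Theorem 2.2, uniformly over such pairs,

$$\hat\Phi(x')-\hat\Phi(x)\le\Phi(x')-\Phi(x)-c_1\theta^2\rho(x,x')+o_P(\theta^4),\tag{3.18}$$

where $c_1>0$ does not depend on $K$.

Suppose first that $\theta^2n^{1/d}\to\infty$, and fix a small $c_2>0$. With probability tending to one, every sample point $x$ within $c_2\theta^2$ of $o$ belongs to such a pair with $\rho(x,x')\in[c_2\theta^2,2c_2\theta^2]$. The right-hand side of (3.18) is then at most $(Cc_2^2-c_1c_2+o_P(1))\theta^4$, which is negative. Hence $\rho(\hat x_n,o)\ge c_2\theta^2$, whereas $\rho(\bar x_n,o)=o_P(\theta^2)$. This proves (ii).

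Suppose now that $\theta^2n^{1/d}$ has a finite positive limit. Consider the limiting Poisson process of Section 3.3. With positive probability, its point of least $H$-norm lies in a prescribed small neighbourhood of $-\omega_1$, and another point lies in such a neighbourhood of $\omega_1$. Let $x$ and $x'$ be the corresponding sample points.

Up to an event of vanishing probability, $x=\bar x_n$. The quantity $n^{2/d}(\Phi(x')-\Phi(x))$ can be made arbitrarily small by shrinking the two neighbourhoods. So (3.18) gives $\hat\Phi(x')<\hat\Phi(\bar x_n)$ with probability bounded away from zero. Together with the previous case, this proves (i). □

### 3.5. Proof of Corollary 2.1

By Penrose's theorem [18, Theorem 5.1], as used in [2], $n\omega_d\Lambda_n^d/\ln n\to1/\min f$ almost surely. The radius $c\Lambda_n^{2/3}$ is therefore comparable to the admissible sequence $r_n=(\ln n/n)^{2/(3d)}$, for which

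$$\theta_n^2=(n\ln^2n)^{-2/(3(d-1))}.$$

The quantity $\theta_n^2n^{1/d}$ tends to $0$ for $d\in\{2,3\}$, and to infinity for $d\ge4$. Parts (i) and (ii) follow from Theorems 2.3 and 2.4.

Penrose's theorem also shows that $\hat d=d$ eventually, almost surely. The sequence $n^{-1/(2d-1)}$ is admissible and satisfies (2.1), which gives (iii). □
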